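# Learning a Nonnegative Submodular Function from Samples: Factor $n^{1/3}$ with Monotonicity, at Least $n^{1-o(1)}$ without

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a nonnegative submodular function on $n$ elements can be learned from polynomially many samples of an arbitrary distribution. For monotone functions, Balcan and Harvey placed the best multiplicative factor between $\tilde\Omega(n^{1/3})$ and $O(\sqrt n)$. We determine the exponent by giving a polynomial-time learner with factor $O(n^{1/3})$. The same argument shows that every such function has an $O(n^{1/3})$-approximate sketch of polynomial size. Non-monotone functions, which are the ones that arise in minimization, are much harder. For them we prove a lower bound of $n^{1-o(1)}$ and give a polynomial-time learner with factor $O(n^{4/3})$. We extend all of these bounds to larger sample sizes and to learning $[0,1]$-valued functions with absolute loss.

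## 1 Introduction

A function $f:2^N\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$. In applications such a function is often known only through data. Balkanski and Singer [BS17] showed that data can suffice for prediction and still be useless for minimization. They constructed a family of $[0,1]$-valued submodular functions that is learnable under every distribution, although polynomially many samples do not improve on the trivial minimization error of $1/2$ by more than $o(1)$.

Their family is designed to be learnable. We ask what samples reveal about an arbitrary function in their setting, where the distribution is unrestricted and the function need not be monotone.

**Learning from samples.** Throughout, $n=|N|\ge2$ and all functions are nonnegative. A learner receives independent samples $(S,f(S))$ with $S\sim\mathcal D$. It *learns a class with factor $\alpha$* if, for every $f$ in the class and every $\mathcal D$, with probability at least $1-\eta$ its output $\tilde f$ satisfies
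$$\Pr_{S\sim\mathcal D}\big[\tilde f(S)\le f(S)\le\alpha\tilde f(S)\big]\ge1-\epsilon .$$
This is the PMAC model of [BH11]. A *sketch with factor $\alpha$* is a description of a function $\tilde f$ that satisfies both inequalities on every set. For $[0,1]$-valued functions we also consider the absolute loss $\mathbb E_{S\sim\mathcal D}|\tilde f(S)-f(S)|$ used in [BS17]. The constant predictor $1/2$ has loss at most $1/2$.

*How well can a submodular function be learned from samples?*

To our knowledge, the best previous bounds are the following.

- **Monotone functions.** Factor $O(\sqrt n)$ is achievable, and factor $\tilde\Omega(n^{1/3})$ is necessary [BH11]. The same gap exists for sketches of polynomial size [GHIM09, BDF+12].
- **General functions.** Approximation by directed cuts gives sketches with factor $O(n^2)$ [DDS+13]. The lower bound is the one inherited from monotone functions.

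**Main results.** We close the first gap up to a factor $O(\log^{1/3}n)$, and we improve both sides of the second.

| Class | Best factor with polynomially many samples | Logarithm of the number of samples needed for loss $1/2-\delta$ |
|---|---|---|
| Monotone | between $\Omega((n/\log n)^{1/3})$ and $O(n^{1/3})$ | between $\Omega(\delta^3n)$ and $O(\delta^3n\log\frac1\delta)$ |
| General | between $n^{1-o(1)}$ and $O(n^{4/3})$ | between $\delta^{1+o(1)}n$ and $O(\delta^{3/4}n\log\frac1\delta)$ |

The last column concerns $[0,1]$-valued functions and $\delta$ below an absolute constant. It omits additive terms $O(\log n)$. The learners run in time polynomial in the size of their input. The lower bounds allow unlimited computation and adaptive value queries.

**Technical overview.** For the upper bound, consider a family of sets on which a monotone function is at most $1$, and let $q\approx n^{1/3}$. We choose $2n$ representatives and weight each element inversely to its frequency among them. The choice guarantees that every set in the family has weight $O(n)$. After removing at most $q$ representatives from such a set, the remainder meets each representative in weight $O(n/q)$. We then condition on the union of $q$ random representatives. By diminishing returns, the expected marginal values of the remaining elements sum to $O(n/q^2)$. The value of the set is therefore bounded by $2q$ plus a linear expression of size $O(q)$, and linear programming can fit such an expression.

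For the lower bound, the obstacle is that unions and intersections of low-valued sets must also have low values. Repeating these operations on large random sets eventually generates everything. We replace the generated sets by subspaces of a small exterior algebra. Sums and intersections of subspaces imitate unions and intersections of sets, except on a few elements, and a strictly concave function of the dimension pays for the exceptions. Finally, the rank of a bilinear pairing separates low sets from high sets.

### 1.1 Related work

The closest work is [BH11]. Reducing the learning problem to linear separation is their idea, and Proposition 7 is their construction with different parameters. Greedy covering by low-valued sets appears in the sketches of [BDF+12]. The harmonic potential in Lemma 2 comes from local search for proportional approval voting [AEH+18].

Our main construction uses three classical ideas: Lovász's exterior algebra method [Lov77], the sunflower closure in Razborov's method of approximations [Raz85], and the rank inequality for linking systems [Sch79].

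The factor $\tilde\Theta(\sqrt n)$ is optimal for the larger classes of XOS and monotone subadditive functions [BCIW12, BDF+12, BK18]. It is also optimal for approximating a monotone submodular function *everywhere* using polynomially many value queries [GHIM09, SF08]. Our sketches therefore cannot be constructed from polynomially many such queries.

Symmetric submodular functions can be learned with factor $O(\sqrt n)$ [BHI12], so our lower bound also separates them from general functions. Without nonnegativity no finite factor is possible, because arbitrary values on an antichain extend to a submodular function [BK18]. Much stronger guarantees hold under product distributions [BH11, FKV13].

## 2 Warm up: Monotone Functions

Fix an integer $k$ with $1\le k\le n$, and put
$$q=\lceil (n/k)^{1/3}\rceil,\qquad \Gamma=\sum_{j\le k}\binom nj .$$
The case $k=1$ gives the polynomial-time results. We write $f(P\mid U)=f(P\cup U)-f(U)$. We often use the fact that, for nonnegative submodular $f$, both $f(S\cup T)$ and $f(S\cap T)$ are at most $f(S)+f(T)$.

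### 2.1 Linearization

**Definition 1.** A class $\mathcal F$ is *$Q$-linearizable* if the following holds. From any nonempty family $\mathcal A\subseteq2^N$ one can compute, in time $\mathrm{poly}(\Gamma,|\mathcal A|)$, a map $\varphi$ that sends each set to a rational vector or to the symbol $\bot$, such that:

1. The dimension, description length and evaluation time of $\varphi$ are $\mathrm{poly}(\Gamma)$.
2. $\varphi(A)\ne\bot$ for every $A\in\mathcal A$.
3. For every $f\in\mathcal F$ and $t\ge\max_{A\in\mathcal A}f(A)$, there is a vector $w$ with
$$f(S)-2Qt\ \le\ w\cdot\varphi(S)\ \le\ 9Qf(S)\qquad\text{whenever }\varphi(S)\neq\bot. \tag{1}$$

The map $\varphi$ depends only on $\mathcal A$, so a learner can compute it without knowing $f$. We begin by choosing the representatives.

**Lemma 2.** *One can compute in polynomial time a list $R_1,\dots,R_{2n}$ of members of $\mathcal A$, with repetitions allowed, that has the following property. Let $c_e$ be the number of entries containing $e$, and let $\lambda_e=2n/c_e$, with $\lambda_e=\infty$ if $c_e=0$. Then $\lambda(A):=\sum_{e\in A}\lambda_e\le4n$ for every $A\in\mathcal A$.*

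*Proof.* Start with any list of $n$ members. Let $a_e$ count the entries containing $e$, and consider the potential $\sum_e\sum_{j=1}^{a_e}1/j$.

If some $A\in\mathcal A$ has $\sum_{e\in A}1/(a_e+1)>2$, append it. This raises the potential by more than $2$. Deleting an entry $R$ from the longer list lowers the potential by $\sum_{e\in R}1/a_e$, with the updated counts. These $n+1$ losses sum to at most $n$, so we can delete an entry whose loss is below $1$. The potential is $O(n\log n)$, so the process stops after $O(n\log n)$ exchanges.

Now append $n$ members that together cover $\bigcup\mathcal A$. Every $e\in\bigcup\mathcal A$ then has $c_e\ge a_e+1$, and hence $\lambda(A)\le 2n\cdot2$ for all $A\in\mathcal A$. □

The coordinates of $\varphi$ are indexed by sets of size at most $k$, which we call *pieces*. All ties below are broken by a fixed rule.

---

**Algorithm 1** The feature vector $\varphi(S)$.

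1. If $\lambda(S)>4n$, return $\bot$. Otherwise start with the zero vector and set $B\leftarrow S$.
2. While some $R_i$ has $\lambda(B\cap R_i)>4n/q$, set $B\leftarrow B\setminus R_i$.
3. Split the $\min(qk,|B|)$ heaviest elements of $B$ into at most $q$ pieces, and add $1$ to the coordinate of each piece. Let $B'$ be the rest of $B$.
4. For each $i$, sort $B'\cap R_i$ by decreasing weight and split it into consecutive pieces of size $k$, the last possibly smaller. For each such piece $P$, add $\max_{e\in P}\lambda_e/(2n)$ to its coordinate.

---

**Lemma 3.** *Nonnegative monotone submodular functions are $q$-linearizable.*

*Proof.* The list determines $\varphi$, so properties 1 and 2 follow from Lemma 2. For property 3, let $U$ be the union of $q$ independent uniformly random entries of the list, and set
$$w_P=\mathbb E\,f(P\mid U).$$
Fix $S$ with $\lambda(S)\le4n$.

*The first inequality in (1).* Step 2 runs fewer than $q$ times, so $f(S\setminus B)\le qt$. Also $f(U)\le qt$. Therefore
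$$f(S)\le f(S\setminus B)+f(B\cup U)\le 2qt+f(B\mid U).$$

Every $e\in B$ satisfies $\sum_{P\ni e}\varphi(S)_P\ge1$. This is immediate for the elements treated in Step 3. For $e\in B'$, each of the $c_e$ entries containing $e$ contributes at least $1/c_e$.

Order $B$, and let $m_e\ge0$ be the marginal value of $e$ given $U$ and the predecessors of $e$. Submodularity gives $f(P\mid U)\ge\sum_{e\in P}m_e$ for every $P\subseteq B$. Hence
$$f(B\mid U)=\sum_{e\in B}m_e\le\sum_P\varphi(S)_P\,f(P\mid U).$$
Taking expectations yields $f(S)\le2qt+w\cdot\varphi(S)$.

*The second inequality in (1).* Each piece $P\subseteq S$ has $w_P\le f(S)$, so Step 3 contributes at most $qf(S)$ to $w\cdot\varphi(S)$.

Every element of $B'$ has weight at most $4n/(qk)$. In Step 4, the maximum weight in each piece after the first is at most the average weight in the preceding piece. For a fixed $i$, the maxima therefore sum to at most
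$$\frac{4n}{qk}+\frac{\lambda(B'\cap R_i)}k\le\frac{8n}{qk}\le8q^2 .$$
By monotonicity, each of these pieces has $f(P\mid U)\le f(B'\cap R_i\mid U)$. Thus Step 4 contributes at most $8q^2\,\mathbb E f(B'\cap R\mid U)$, where $R$ is a uniformly random entry independent of $U$.

Let $U_j$ be the union of the first $j$ entries drawn for $U$. For $0\le j<q$, diminishing returns gives
$$\math\mathbb E f(B'\cap R\mid U)\le\mathbb E f(B'\cap R\mid B'\cap U_j)=\mathbb E\big[f(B'\cap U_{j+1})-f(B'\cap U_j)\big].$$
Summing over $j$, we get $q\,\mathbb E f(B'\cap R\mid U)\le f(B')\le f(S)$. So Step 4 contributes at most $8qf(S)$, and the total is at most $9qf(S)$. □

### 2.2 The learning algorithm

The next lemma does not assume monotonicity, and we use it again in Section 3.3.

**Lemma 4.** *A $Q$-linearizable class of nonnegative submodular functions can be learned with factor $22Q$ from $\mathrm{poly}(\Gamma,1/\epsilon,\log(1/\eta))$ samples, in time polynomial in $\Gamma$ and the input length. Each function in the class has a sketch with factor $22Q$ that consists of $\mathrm{poly}(\Gamma)$ bits and $O(n^2\log n)$ powers of two.*

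*Proof.* Round each positive value of $f$ up to a power of two, and leave zero unchanged. Let $\mathcal T_f$ be the set of rounded values. We first show that $|\mathcal T_f|=O(n^2\log n)$.

For $u\ne v$, let $Z_{uv}$ minimize $f$ among the sets that contain $u$ and omit $v$. Any $S\neq\emptyset,N$ equals $\bigcup_{u\in S}\bigcap_{v\notin S}Z_{uv}$. Hence
$$\max_{u\in S,\,v\notin S}f(Z_{uv})\le f(S)\le n^2\max_{u\in S,\,v\notin S}f(Z_{uv}),$$
which gives the claimed bound.

For every rounded label $t$ that occurs in the sample, compute the map $\varphi_t$ for the family of sampled sets of value at most $t$. Then use linear programming to find a vector $w_t$ satisfying (1) on all sampled sets with $\varphi_t(S)\ne\bot$. This program is feasible by Definition 1.

Say that $t$ *accepts* $S$ if $\varphi_t(S)\ne\bot$ and $w_t\cdot\varphi_t(S)\le9Qt$. The learner outputs $\tilde f(S)=t/2$, where $t$ is the smallest threshold that accepts $S$. If there is no such threshold, it outputs $0$.

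Say that $t$ *errs* on $S$ if it rejects $S$ although $f(S)\le t$, or accepts $S$ although $f(S)>11Qt$. By (1), no threshold errs on a sampled set.

The possible acceptance rules consist of one of $2^{\mathrm{poly}(\Gamma)}$ maps followed by a halfspace in dimension $\mathrm{poly}(\Gamma)$. Their VC dimension is thus $\mathrm{poly}(\Gamma)$. For fixed $f$ and $t$, the same holds for their error sets. Apply the standard bound for consistent hypotheses [BEHW89] to each $t\in\mathcal T_f$. With the stated number of samples, both of the following hold with probability at least $1-\eta$:

- Each threshold errs with probability at most $\epsilon/(2|\mathcal T_f|)$.
- Each rounded value of probability at least $\epsilon/(2|\mathcal T_f|)$ occurs in the sample.

Consequently, with probability at least $1-\epsilon$ over a fresh set $S$, its rounded value is among the thresholds and no threshold errs on it. The smallest accepting threshold $t$ then satisfies $t\le2f(S)$ and $f(S)\le11Qt$. This proves the learning guarantee.

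For the sketch, use all $2^n$ sets as the sample. It remains to store each halfspace in few bits. After rescaling, its acceptance pattern is expressed by a feasible system in the unknowns $(w,z)$: require $w\cdot\varphi_t(S)\le z$ on accepted sets, and $w\cdot\varphi_t(S)\ge z+1$ on the other sets with $\varphi_t(S)\ne\bot$. The number of unknowns and the bit length of each inequality are $\mathrm{poly}(\Gamma)$. Such a system has a solution of bit length $\mathrm{poly}(\Gamma)$. □

### 2.3 A nearly tight lower bound

**Definition 5.** A class *$\alpha$-shatters* the sets $Z_1,\dots,Z_K$ if there is an integer $1\le H\le n$ with the following property. For every $I\subseteq[K]$, the class contains a function $f_I:2^N\to\{0,\dots,H\}$ with
$$f_I(Z_i)\le H/\alpha\quad(i\in I),\qquad f_I(Z_i)\ge H-H/\alpha\quad(i\notin I).$$

**Lemma 6.** *Suppose that $K$ sets are $\alpha$-shattered, where $4\le\alpha\le n$, and let $\mathcal D$ be uniform on them. Each of the following tasks requires at least $K/n^3-1$ samples or adaptive value queries for success probability $1/2$:*

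1. *learning the functions $f_I$ with factor $\alpha/2$ and $\epsilon=1/4$;*
2. *learning the functions $f_I/H$ with absolute loss at most $1/2-2/\alpha$.*

*Moreover, sketches with factor $\alpha/2$ require $\Omega(K)$ bits.*

*Proof.* Choose $I$ uniformly at random. Fix the learner's coins and the unlabeled sample, which are independent of $I$. A learner that sees $m$ values then has at most $(n+1)^m$ possible outputs. We bound the probability that a fixed output $\tilde f$ succeeds.

For the first task, wherever the approximation is valid we have $\tilde f(Z_i)\le H/\alpha$ exactly when $i\in I$. Success therefore requires predicting $3K/4$ of the membership bits. By Hoeffding's inequality this has probability at most $e^{-K/8}\le e^{-2K/\alpha^2}$.

For the second task, we may assume that $\tilde f$ takes values in $[0,1]$. Success implies
$$\frac1K\sum_i\big|\tilde f(Z_i)-\mathbf 1[i\notin I]\big|\le\frac12-\frac1\alpha .$$
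The summands are independent with mean $1/2$, so this also has probability at most $e^{-2K/\alpha^2}$.

In both cases $(n+1)^me^{-2K/\alpha^2}\ge1/2$, which gives the bound on $m$. A sketch determines $I$ exactly, which gives the last claim. □

**Proposition 7.** *Let $\alpha=\lfloor(n/(500k))^{1/3}\rfloor\ge4$. Nonnegative monotone submodular functions $\alpha$-shatter $K=2^k$ sets.*

*Proof.* Put $H=2\alpha k$. Appendix A.1 gives sets $A_1,\dots,A_K$ of size at most $H$ such that $A(J)=\bigcup_{j\in J}A_j$ has size at least $(H-k)|J|$ whenever $|J|\le5\alpha$. Define
$$F(S,J)=|S\cup A(J)|-(H-2k)|J|,\qquad f_I(S)=\min\Big\{H,\ \min_{J\subseteq I,\ |J|\le4\alpha}F(S,J)\Big\}.$$
For these $J$ we have $F(S,J)\ge k|J|$. So $f_I$ is nonnegative, and it is clearly monotone.

If $f_I(S)=H$ or $f_I(S')=H$, the submodular inequality for $S,S'$ follows from monotonicity. Otherwise their minimizers $J,J'$ have size below $2\alpha$, so $J\cup J'$ and $J\cap J'$ are admissible. The inequality then follows because $F$, a coverage function minus a modular function, is jointly submodular in $(S,J)$.

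For $i\in I$, we have $f_I(A_i)\le F(A_i,\{i\})\le2k=H/\alpha$. For $i\notin I$, the expansion of $J\cup\{i\}$ gives $F(A_i,J)\ge H-k$ for every admissible $J$. □

Lemmas 3, 4 and 6 and Proposition 7 together prove the following.

**Theorem 8.** *For $1\le k\le n$, nonnegative monotone submodular functions can be learned under every distribution with factor $22\lceil(n/k)^{1/3}\rceil$, using $\mathrm{poly}(\Gamma,1/\epsilon,\log(1/\eta))$ samples and time polynomial in the input length. They have sketches with the same factor, of the size given in Lemma 4.*

*There is a constant $c>0$ such that, when $n/k$ is sufficiently large, learning with factor $c(n/k)^{1/3}$, $\epsilon=1/4$ and $\eta=1/2$ requires at least $2^k/n^3-1$ samples.*

Take $k=1$ in the upper bound and $k=\Theta(\log n)$ in the lower bound. The optimal factor with polynomially many samples then lies between $\Omega((n/\log n)^{1/3})$ and $O(n^{1/3})$.

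## 3 General Functions

We now show that non-monotone functions shatter superpolynomially many sets with a nearly linear ratio. Fix an integer $L\ge1$, and put
$$d=\binom{2L}L,\qquad M=L!\,d^L,\qquad n_0=\lfloor n/2\rfloor .$$
We use sets $A_1,\dots,A_K\subseteq[n_0]$ and integers $b\ge1$ and $h\ge d$ with two properties:

- **(A)** Any $L+1$ of the sets have at most $b$ common elements.
- **(B)** Each set has at least $h$ elements outside the union of any $M$ or fewer other sets.

The parameters are chosen in Section 3.2. For $C\subseteq[K]$, write $A_C=\bigcap_{j\in C}A_j$, with $A_\emptyset=[n_0]$.

**The construction.** Choose vectors $v_1,\dots,v_K\in\mathbb R^{2L}$ whose coordinates are algebraically independent. Let $E=\Lambda^L\mathbb R^{2L}$, which has dimension $d$. For $|C|\le L$, define
$$v_C=\bigwedge_{j\in C}v_j,\qquad E_C=v_C\wedge\Lambda^{L-|C|}\mathbb R^{2L}\subseteq E .$$
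Then $E_\emptyset=E$, and $E_{C'}\subseteq E_C$ whenever $C\subseteq C'$. The subspace $E_C$ will stand for the set $A_C$.

The wedge product is a nondegenerate bilinear pairing $E\times E\to\Lambda^{2L}\mathbb R^{2L}\cong\mathbb R$. For subspaces $U,W\subseteq E$, let $\operatorname{rk}(U,W)$ be the rank of its restriction to $U\times W$. By nondegeneracy and the identity $v_j\wedge v_j=0$,
$$\operatorname{rk}(E,E)=d,\qquad\operatorname{rk}(E_{\{j\}},E_{\{j\}})=0. \tag{2}$$

Fix $I\subseteq[K]$. A subspace $U$ *covers* the set
$$\operatorname{cov}(U)=\bigcup\{A_C:\ C\subseteq I,\ |C|\le L,\ E_C\subseteq U\}.$$
This set grows with $U$, and $\operatorname{cov}(E)=[n_0]$. For $S\subseteq[n_0]$, let
$$\operatorname{cost}(S,U)=|S\setminus\operatorname{cov}(U)|+M^2b\,\dim U\,(d-\dim U).$$

The ground set consists of two disjoint copies $X$ and $Y$ of $[n_0]$, plus one ignored element if $n$ is odd. For $Z\subseteq N$, regard $S=Z\cap X$ and $T=Y\setminus Z$ as subsets of $[n_0]$. With $r=\lfloor h/d\rfloor$, define
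$$f_I(Z)=\min_{U,W\subseteq E}\Big\{\operatorname{cost}(S,U)+\operatorname{cost}(T,W)+r\operatorname{rk}(U,W)\Big\}. \tag{3}$$
The expression in braces is a nonnegative integer, so the minimum over subspaces is attained.

### 3.1 Submodularity

We first show that every subspace has a short description. Let $\mathcal C(U)$ be the family of inclusion-minimal sets $C\subseteq I$ with $|C|\le L$ and $E_C\subseteq U$. Then $\operatorname{cov}(U)=\bigcup_{C\in\mathcal C(U)}A_C$.

**Lemma 9.** *Every subspace $U$ satisfies $|\mathcal C(U)|\le M$.*

*Proof.* The sunflower lemma [ER60] states that any family of more than $L!(d-1)^L$ sets of size at most $L$ contains $d$ distinct sets whose pairwise intersections are all equal. Suppose that $C_1,\dots,C_d\in\mathcal C(U)$ are such sets, with common intersection $C$. Put $\ell=L-|C|$ and $P_i=C_i\setminus C$. The sets $P_i$ are disjoint and have size at most $\ell$. We claim that
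$$\sum_{i=1}^d v_{P_i}\wedge\Lambda^{\ell-|P_i|}\mathbb R^{2L}=\Lambda^\ell\mathbb R^{2L}. \tag{4}$$

Equation (4) says that a certain matrix has full rank. The entries of this matrix are integer polynomials in the coordinates of the vectors $v_j$. By algebraic independence, it suffices to verify (4) for one assignment of the vectors.

The right side has $\binom{2L}\ell\le d$ standard basis elements, each a wedge of $\ell$ coordinate vectors. Assign a different $P_i$ to each basis element, and let the vectors indexed by $P_i$ be its first $|P_i|$ factors. This is possible because the sets $P_i$ are disjoint. Every basis element now lies in one of the summands, which proves (4).

Wedging (4) with $v_C$ gives $E_C=\sum_iE_{C_i}\subseteq U$. Since $C$ is a proper subset of some $C_i$, this contradicts minimality. □

**Lemma 10.** *For all sets $S_1,S_2$ and subspaces $U_1,U_2$,*
$$\operatorname{cost}(S_1\cup S_2,U_1+U_2)+\operatorname{cost}(S_1\cap S_2,U_1\cap U_2)\le\operatorname{cost}(S_1,U_1)+\operatorname{cost}(S_2,U_2).$$

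*Proof.* Let $D_i=\operatorname{cov}(U_i)$. Checking one element at a time gives
$$|(S_1\cup S_2)\setminus(D_1\cup D_2)|+|(S_1\cap S_2)\setminus(D_1\cap D_2)|\le|S_1\setminus D_1|+|S_2\setminus D_2|. \tag{5}$$
If the subspaces are nested, their sum covers $D_1\cup D_2$ and their intersection covers $D_1\cap D_2$. The dimension terms are unchanged, so (5) proves the lemma.

Suppose that they are not nested. Their sum still covers $D_1\cup D_2$. An element of $D_1\cap D_2$ belongs to $A_{C_1\cup C_2}$ for some $C_1\in\mathcal C(U_1)$ and $C_2\in\mathcal C(U_2)$. There are two cases.

- If $|C_1\cup C_2|\le L$, then $E_{C_1\cup C_2}\subseteq U_1\cap U_2$, so the intersection covers the element.
- Otherwise $|A_{C_1\cup C_2}|\le b$ by (A).

By Lemma 9 there are at most $M^2$ pairs $(C_1,C_2)$. Thus $U_1\cap U_2$ covers all but at most $M^2b$ elements of $D_1\cap D_2$, and the loss relative to (5) is at most $M^2b$.

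Let $s_i=\dim U_i-\dim(U_1\cap U_2)\ge1$. Replacing $U_1,U_2$ by their sum and intersection preserves the sum of the dimensions and raises the sum of their squares by $2s_1s_2$. The dimension terms therefore decrease by at least $2M^2b$, which exceeds the loss. □

**Lemma 11.** *The function $f_I$ is submodular.*

*Proof.* We first verify that
$$\operatorname{rk}(U_1+U_2,W_1\cap W_2)+\operatorname{rk}(U_1\cap U_2,W_1+W_2)\le\operatorname{rk}(U_1,W_1)+\operatorname{rk}(U_2,W_2). \tag{6}$$
Let $V_i=W_i^\perp$ be the annihilator of $W_i$ under the pairing. In general, $\operatorname{rk}(U,W)=\dim(U+W^\perp)-\dim W^\perp$. The annihilators of $W_1\cap W_2$ and $W_1+W_2$ are $V_1+V_2$ and $V_1\cap V_2$, so the subtracted dimensions have the same total on both sides of (6). It remains to show that
$$\dim(U_1+U_2+V_1+V_2)+\dim\big((U_1\cap U_2)+(V_1\cap V_2)\big)\le\dim(U_1+V_1)+\dim(U_2+V_2).$$
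This holds because the second space on the left lies in $(U_1+V_1)\cap(U_2+V_2)$.

Now let $Z_i$ correspond to $(S_i,T_i)$, and let $(U_i,W_i)$ attain the minimum in (3).

- The set $Z_1\cup Z_2$ corresponds to $(S_1\cup S_2,T_1\cap T_2)$. For it, use the pair $(U_1+U_2,W_1\cap W_2)$.
- The set $Z_1\cap Z_2$ corresponds to $(S_1\cap S_2,T_1\cup T_2)$. For it, use the pair $(U_1\cap U_2,W_1+W_2)$.

Two applications of Lemma 10, together with (6), bound the total by $f_I(Z_1)+f_I(Z_2)$. □

### 3.2 Inapproximability

Let $Z_i$ be the set that corresponds to $S=T=A_i$. It consists of the copy of $A_i$ in $X$ and the complement of the copy of $A_i$ in $Y$.

**Lemma 12.** *Let $H=rd$. Then $f_I$ takes values in $\{0,\dots,H\}$, and*
$$f_I(Z_i)\le M^2d^2b/2\quad(i\in I),\qquad f_I(Z_i)=H\quad(i\notin I).$$

*Proof.* The choice $U=W=E$ gives the value $rd$ for every $Z$.

If $i\in I$, take $U=W=E_{\{i\}}$. This subspace covers $A_i$, and the rank term vanishes by (2). Each of the two dimension terms is at most $M^2bd^2/4$.

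If $i\notin I$ and $U\ne E$, every member of $\mathcal C(U)$ is nonempty. By Lemma 9, $\operatorname{cov}(U)$ lies in a union of at most $M$ sets $A_j$ with $j\in I$. Property (B) gives $\operatorname{cost}(A_i,U)\ge h\ge rd$. The same argument applies if $W\ne E$. Hence no pair does better than $(E,E)$. □

**Lemma 13.** *If $x=n_0/k$ exceeds an absolute constant, then nonnegative submodular functions $\alpha$-shatter $2^k$ sets, where*
$$\alpha= x\cdot2^{-O(\log^{2/3}x)} .$$

*Proof.* Take
$$L=\big\lfloor\tfrac12(\log_2x)^{1/3}\big\rfloor,\qquad\rho=x^{-1/(L+1)},\qquad b=6(L+1)k,\qquad h=\lceil\rho n_0/4\rceil .$$
Appendix A.2 shows that $2^k$ independent random sets of density $\rho$ satisfy (A) and (B) with positive probability, and that $h\ge d$. In particular $h/2\le H\le n$. By Lemma 12, the sets $Z_i$ are $\alpha$-shattered for
$$\alpha=\frac{\rho x}{24(L+1)M^2d^2}\le\frac{2H}{M^2d^2b}.$$
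Finally, $M$ and $d$ are $2^{O(L^2)}$, and $1/\rho\le2^{2(\log_2x)^{2/3}}$. □

### 3.3 Learnability of general functions

The upper bound reduces to the monotone case.

**Lemma 14.** *Nonnegative submodular functions are $Q$-linearizable with $Q=q\lceil n/k\rceil$.*

*Proof.* Partition $N$ into $p=\lceil n/k\rceil$ blocks $N_1,\dots,N_p$ of size at most $k$. For $T\subseteq N_j$ and $S\subseteq N\setminus T$, define
$$g_T(S)=\min\{f(Z):S\subseteq Z\subseteq N\setminus T\}.$$
This function is nonnegative and monotone. It is submodular, because the union and intersection of the minimizers for two sets are feasible for the union and intersection of those sets.

Given $S\subseteq N$, let $T_j=N_j\setminus S$. The minimizers that define $g_{T_1}(S),\dots,g_{T_p}(S)$ have intersection exactly $S$. Therefore
$$\max_jg_{T_j}(S)\le f(S)\le\sum_jg_{T_j}(S). \tag{7}$$

For every $j$ and $T\subseteq N_j$, apply Lemma 3 on the ground set $N\setminus T$ to the family $\{A\in\mathcal A:N_j\setminus A=T\}$. Its proof only requires that the ground set have at most $n$ elements. This gives a map $\varphi_{j,T}$, which we take to be identically $\bot$ if the family is empty. Since $g_T\le f\le t$ on the family, there is a vector $w_{j,T}$ satisfying (1) for $g_T$, with parameter $q$.

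Give $\varphi$ one group of coordinates for each pair $(j,T)$. There are at most $n2^k\le n\Gamma$ groups. The vector $\varphi(S)$ equals $\varphi_{j,T_j}(S)$ in group $(j,T_j)$ for each $j$, and is zero elsewhere. If any of these $p$ maps returns $\bot$, set $\varphi(S)=\bot$. This never happens for $S\in\mathcal A$.

Let $w$ be the concatenation of the vectors $w_{j,T}$. Summing the $p$ instances of (1) and applying (7) gives
$$f(S)-2pqt\le w\cdot\varphi(S)\le9pq\,f(S).$$
The functions $g_T$ are used only to show that $w$ exists, so the algorithm never evaluates them. □

### 3.4 Main Result

Lemmas 4 and 14 give the upper bound below. Lemmas 6 and 13 give the lower bound.

**Theorem 15.** *For $1\le k\le n$, nonnegative submodular functions can be learned under every distribution with factor $O((n/k)^{4/3})$, using $\mathrm{poly}(\Gamma,1/\epsilon,\log(1/\eta))$ samples and time polynomial in the input length. They have sketches with the same factor, of the size given in Lemma 4.*

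*There is a constant $C$ such that, when $n/k$ is sufficiently large, learning with factor*
$$\frac nk\cdot2^{-C\log^{2/3}(n/k)},$$
*$\epsilon=1/4$ and $\eta=1/2$ requires at least $2^k/n^3-1$ samples or adaptive value queries. Sketches with this factor require $\Omega(2^k)$ bits.*

Taking $k=1$ gives factor $O(n^{4/3})$ in polynomial time. Taking $k=\lceil\log^2n\rceil$ shows that polynomially many samples cannot achieve a factor below $n^{1-o(1)}$.

We finish with the loss function of [BS17].

**Corollary 16.** *Let $\delta>0$ be below a sufficiently small absolute constant. Let $m$ be the number of samples needed to achieve absolute loss at most $1/2-\delta$, with probability $2/3$, under every distribution. Up to additive terms $O(\log n)$:*

1. *for monotone submodular functions with values in $[0,1]$,*
$$\Omega(\delta^3n)\le\log (m+1)\le O\big(\delta^3n\log(1/\delta)\big);$$
2. *for all submodular functions with values in $[0,1]$,*
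$$\delta n\,2^{-O(\log^{2/3}(1/\delta))}\le\log (m+1)\le O\big(\delta^{3/4}n\log(1/\delta)\big).$$

*Proof.* Run a learner with factor $\alpha$ and $\epsilon=1/(4\alpha)$. When its prediction is valid, $f(S)$ lies in $[\tilde f(S),\alpha\tilde f(S)]\cap[0,1]$. This interval has length at most $1-1/\alpha$. Predict its midpoint, or $1/2$ if it is empty. The loss is at most
$$\frac12-\frac1{2\alpha}+\epsilon=\frac12-\frac1{4\alpha}.$$

By Theorems 8 and 15, we obtain $\alpha\le1/(4\delta)$ with $k=\lceil C'\delta^3n\rceil$ and $k=\lceil C'\delta^{3/4}n\rceil$ respectively, for a suitable constant $C'$. The upper bounds follow from $\Gamma\le(en/k)^k$ and $\alpha\le\mathrm{poly}(n)$.

For the lower bounds, take the largest $k$ for which Proposition 7 or Lemma 13 gives $\alpha\ge2/\delta$, and apply Lemma 6. If no such $k\ge1$ exists, the additive term absorbs the claimed bound. □

## 4 Discussion

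We determined the exponent for learning and sketching monotone submodular functions, and showed that it is at least three times larger without monotonicity. We have not determined the exponent for general functions, which lies between $1$ and $4/3$. Our hard functions take integer values between $0$ and $n$, so knowing their zeros already gives factor $n$. A larger lower bound would need a different construction.

The results also describe the near-minimizers of a $[0,1]$-valued submodular function. Its exact minimizers form a lattice, which has a description of $O(n^2)$ bits. Applied to $f-\min f$, the proof of Lemma 4 gives a description of polynomial size that separates the sets within $n^{-4/3}/44$ of the minimum from those more than $1/2$ above it. The functions in (3) have minimum $0$, and they show that no such description exists for a tolerance of $n^{-1+o(1)}$.

Our predictors need not be submodular. It is open whether the same factors can be achieved by predictors that can also be minimized efficiently.

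## A Concentration bounds

### A.1 Concentration bounds from Section 2

Form each of the $K=2^k$ sets from $H=2\alpha k$ independent uniform draws from $N$. Fix $j\le5\alpha$ of the sets and expose their draws in order. Each draw repeats an earlier one with conditional probability at most $Hj/n\le10\alpha^2k/n$. The probability of at least $kj$ repetitions is therefore at most
$$\binom{Hj}{kj}\Big(\frac{10\alpha^2k}n\Big)^{kj}\le\Big(\frac{20e\alpha^3k}n\Big)^{kj}\le8^{-kj},$$
since $n\ge500\alpha^3k$. A union bound over all choices of the $j$ sets gives total failure probability at most $\sum_{j\ge1}4^{-kj}<1$.

### A.2 Concentration bounds from Section 3

Place each element of $[n_0]$ in each of the $K=2^k$ sets independently with probability $\rho$. For a binomial variable $V$ with mean $\mu$, we use the Chernoff bounds
$$\Pr[V\ge s]\le2^{-s}\quad(s\ge6\mu),\qquad\Pr[V\le\mu/2]\le e^{-\mu/8}.$$

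*Property (A).* The intersection of $L+1$ sets has expected size $\rho^{L+1}n_0=k$. So (A) fails with probability at most $2^{k(L+1)}2^{-6k(L+1)}<1/4$.

*Property (B).* We have $M\le2^{3L^2}$ and $\log_2(1/\rho)\ge8L^3/(L+1)\ge4L^2$. Hence $\rho M\le1/2$. The number of elements in one set and outside at most $M$ specified others is binomial, with mean at least $\rho(1-\rho)^Mn_0\ge\rho n_0/2$. Also,
$$\rho n_0=kx^{L/(L+1)}\ge k\sqrt x .$$
So (B) fails with probability at most $2^{k(M+1)}e^{-k\sqrt x/16}$.

Both $M$ and $d$ are $x^{o(1)}$. For sufficiently large $x$, this probability is therefore below $1/4$, and $h\ge\sqrt x/4\ge d$.
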